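# Optimal Use of Background Knowledge in Causal Discovery with Latent Confounders and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts can often say which variables are directly related, which are not, and which one causes the other. Recent work uses such knowledge during causal discovery to save conditional independence tests, assuming that no variables are hidden. We allow arbitrary latent confounding and selection bias, and determine how many tests can be saved. For every set of known gaps, adjacencies and orientations on $n$ variables, the worst-case number of tests needed to decide whether a given pair can be separated equals a covering number of the knowledge graph, up to an additive $\binom n2$. An algorithm with only two rounds of tests attains this bound. It learns the partial ancestral graph within a factor $O(n^2)$ of the best adaptive algorithm designed for the same knowledge. We also bound the covering number by a simple graph parameter. When this parameter is bounded, all direct and ancestral causal relations implied by the data and the knowledge can be found in polynomial time, even if the ancestral graph is dense.

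## 1 Introduction

Constraint-based causal discovery reconstructs a causal graph from conditional independence (CI) tests [Spirtes et al., 2000]. Most of its cost is the search for separating sets. Hidden variables make this search harder, because a separating set may need many variables far from the pair being tested.

Background knowledge (BK) can shorten the search. Schubert et al. [2026] build knowledge about direct relations into five discovery algorithms, prove them sound, and measure the savings empirically. They point out that knowing a *gap*, that is, the absence of an edge, does not remove the need to find a separating set. They assume that there is no latent confounding or selection bias, and leave these cases to future work.

With hidden variables, a gap says even less. Two variables with no direct relation may have no separating set at all, so the edge between them cannot be deleted. It is therefore unclear how the knowledge should be used, and how much any algorithm can gain from it.

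In this work we answer both questions for every consistent set $\mathcal B$ of gaps, adjacencies and orientations.

- We define a combinatorial quantity $\tau$ from $\mathcal B$ and prove that it determines the optimal number of tests. An algorithm with two rounds attains it (Thm. 1).
- We construct explicit lists of conditioning sets. Their size has the best possible order of exponent in a graph parameter $t$ (Thm. 2).
- For bounded $t$, we propagate the knowledge completely in polynomial time (Thm. 3).

As consequences, using BK during discovery can be exponentially cheaper than using it afterwards. On the other hand, exponentially many tests can remain necessary when all direct causes among the observed variables are known.

## 2 Background

A *model* is a DAG $D$ on $V\cup L\cup S$. The $n$ variables in $V$ are observed, those in $L$ are latent, and those in $S$ are childless selection variables. There is no bound on $|L|$ or $|S|$.

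A *test* $(a,b\mid Z)$, with distinct $a,b\in V$ and $Z\subseteq V\setminus\{a,b\}$, reports whether $Z\cup S$ d-separates $a$ and $b$. If so, we say that $Z$ *separates* them. Otherwise they are *dependent* given $Z$. A pair is *separable* if some $Z$ separates it.

The inseparable pairs are the edges of the maximal ancestral graph (MAG) of $D$ [Richardson and Spirtes, 2002]. The partial ancestral graph (PAG) represents its Markov equivalence class, so two models have the same PAG iff they agree on all tests. Given the inseparable pairs and one separating set for every other pair, the orientation rules of the FCI algorithm return the PAG in polynomial time without further tests [Zhang, 2008].

We describe direct relations by projecting out the hidden nodes, as in Koster [2002]. A *link* is a walk in $D$ with at least one edge such that:

- both ends are observed;
- all inner colliders are in $S$, and all inner non-colliders are in $L$.

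Each end of a link carries a head or a tail. The *link graph* on $V$ has one edge for each type of link between two distinct nodes. It has a loop at $u$ if some link from $u$ to itself has two tails. If a link is a directed path from $a$ to $b$, then $a$ is a *direct cause* of $b$.

We use the three types of BK considered by Schubert et al. [2026].

- A *gap* between $a$ and $b$ states that no link joins them. It rules out a direct effect, a hidden common cause and a joint effect on selection.
- An *adjacency* $a-b$ states that some link joins them.
- An *orientation*, or *known arc*, $a\to b$ states that $a$ is a direct cause of $b$. The pair may have other links as well.

Without hidden variables these statements have their usual meaning. We assume that $\mathcal B$ holds in the true model. We write $H$ for the undirected graph of all pairs that are not known gaps. From now on, *adjacent*, *neighbor* and *connected* refer to $H$ unless stated otherwise.

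Let $\mathrm{opt}(x,y)$ be the least worst-case number of tests with which a deterministic algorithm decides whether $x,y$ are separable, over all models consistent with $\mathcal B$. The algorithm may be tailored to $\mathcal B$, choose tests adaptively and test any pair. Define $\mathrm{opt}(\mathcal B)$ in the same way for the task of returning the PAG.

## 3 Integrating BK under Latent Confounding and Selection Bias

Our approach rests on two observations. First, marginal tests identify a connected region of $H$ in which to search for a separating set. Second, every separation inside this region has the same shape. There is one connected side around each variable of the pair. It suffices to condition on the nodes where the sides touch, and to leave out a set of common effects and their descendants.

### 3.1 Splits and covers

Fix distinct $x,y\in V$. A *domain* is a connected set $U\ni x,y$ that contains the known parents of all its members.

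**Definition 3.1.** Suppose that $x-y\notin\mathcal B$. A *split* of a domain $U$ is a partition $(X,Y,Q)$ of $U$, with $Q$ possibly empty, such that:

- **(S1)** $x\in X$, $y\in Y$, and both $X$ and $Y$ are connected.
- **(S2)** No known arc goes from $Q$ into $X\cup Y$, from $x$ into $Y$, or from $y$ into $X$.
- **(S3)** $Q$ has an ordering in which known arcs point forward, and every node is adjacent to an earlier node of $Q$ or to both $X$ and $Y$.

If $x-y\in\mathcal B$, there are no splits.

The *contact set* $P$ of a split consists of the endpoints, other than $x$ and $y$, of the edges of $H$ between $X$ and $Y$. A set $Z$ *fits* the split if
$$P\subseteq Z\qquad\text{and}\qquad Z\cap Q=\emptyset .$$

**Definition 3.2.** A *cover* of $U$ is a family of subsets of $U\setminus\{x,y\}$ that contains a fitting set for every split of $U$. Let $\tau_U(x,y)$ be the least size of a cover, and put
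$$\tau(x,y)=\max_U\tau_U(x,y),\qquad \tau(\mathcal B)=\max_{x\ne y}\tau(x,y).$$
The maximum over no domains is zero.

These numbers depend only on $\mathcal B$. They do not refer to hidden variables or d-separation.

### 3.2 FCI-BK

**Algorithm 1: FCI-BK**

1. Test every pair given $\emptyset$. Let $N[v]$ consist of $v$ and all nodes found to be dependent on $v$. Record $\emptyset$ as the separating set of each independent pair.
2. For each remaining pair $x,y$, let
$$U_{xy}=\{v\in V: N[v]\subseteq N[x]\cup N[y]\}.$$
Test $(x,y\mid Z)$ for every $Z$ in a cover of $U_{xy}$. Record a separating set if one is found.
3. Join the pairs with no recorded separating set, and apply the FCI orientation rules.

We show in App. A.2 that $U_{xy}$ is a domain. All tests in step 2 can be run in parallel.

**Theorem 1.** *For every consistent $\mathcal B$ and any choice of covers, FCI-BK returns the true PAG. Moreover, for all $x\neq y$,*
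$$\tau(x,y)\le \mathrm{opt}(x,y)\le \tau(x,y)+\binom n2,$$
*and*
$$\tau(\mathcal B)\le \mathrm{opt}(\mathcal B)\le \binom n2\big(\tau(\mathcal B)+1\big).$$
*FCI-BK with minimum covers achieves both upper bounds, where for the first one step 2 is run only on $x,y$. The lower bounds, divided by $3n$, also hold for randomized algorithms with error probability at most $1/3$.*

The proof is in App. A.2. The theorem also limits what can be gained from two of the principles of Schubert et al. [2026] in this setting.

- A known adjacency saves the tests for its own pair. It does not change $\tau$ for any other pair.
- Postponing the search for a separating set until the rest of the graph is learned saves at most $\binom n2$ tests for that pair in the worst case. Even under the promise that $x,y$ are separable, producing a separating set takes at least $\tau(x,y)-1$ tests.

### 3.3 Explicit covers

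A minimum cover can be computed from $\mathcal B$ and $U$ without tests, but exhaustive search is slow. We now give covers that are easy to list.

Let $t(x,y)$ be the largest $k$ for which there are disjoint connected sets $X\ni x$ and $Y\ni y$ with $k$ common neighbors outside $X\cup Y$. Equivalently, $H$ has a $K_{2,k}$ minor whose two hubs contain $x$ and $y$.

**Theorem 2.** *Let $t\ge1$.*

1. *If $t(x,y)\le t$, then every domain has a cover of size at most $(en/t)^{7t}$. Given $t$, it can be listed in time $(en/t)^{7t}\,n^{O(1)}$.*
2. *If $t(x,y)\ge t$, $x-y\notin\mathcal B$, and $\mathcal B$ has no orientations, then $\tau(x,y)\ge 2^t$.*
3. *For every $m\ge1$ there is a set of gaps on $n=tm+2$ variables with $t(x,y)=t$ and $\tau(x,y)\ge(m+1)^t$.*

The proof is in App. A.3. A separating set can have $\Theta(n)$ members even when $t=1$. Part 1 holds because a suitable one can always be described by naming at most $7t$ nodes.

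### 3.4 Propagating BK

The PAG records what the data imply. Together with $\mathcal B$, the data may imply more. Call a model *compatible* if it satisfies $\mathcal B$ and has the true PAG.

**Theorem 3.** *Suppose we are given $t\ge 1$ with $t(a,b)\le t$ for all pairs. For any $u,v$, consider the statements "$u$ is a direct cause of $v$" and "$u$ is an ancestor of $v$". One can decide whether each holds in all, some or none of the compatible models in time $f(t)\,n^{O(t)}$, for a function $f$. No tests are needed beyond those of FCI-BK with the covers of Thm. 2.*

This is the analogue of the completeness guarantee that Schubert et al. [2026] prove for PC-BK. The proof is in App. A.4.

## 4 Related Work

Without hidden variables, Franquesa Monés et al. [2026] learn the equivalence class with $n^{O(s)}$ tests and show that $2^{\Omega(s)}$ are needed, where $s$ is the size of the largest undirected clique. Their lower bound follows Zhang et al. [2024] in hiding one separation behind an untested conditioning set. We use the same adversary principle. Our construction must carry it out inside an arbitrary graph $H$, while respecting the known arcs. Mokhtarian et al. [2022] use side information of another kind, such as a bound on the clique number.

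With hidden variables, FCI+ uses $O(n^{2(k+2)})$ tests when the MAG has degree at most $k$ [Claassen et al., 2013]. Other bounds are exponential in the size of Markov boundaries [Akbari et al., 2021] or of separating sets [Meek and Sadeghi, 2026]. All three parameters can be linear in $n$ on instances where FCI-BK is polynomial (Ex. 5.1).

Tiered BK can be used during FCI [Andrews et al., 2020; Bang and Didelez, 2025]. For BK about the edge marks of a MAG, Wang and Zhou [2026] prove that complete propagation is NP-hard. Thm. 3 concerns knowledge about direct relations instead.

For any finite hypothesis class, generalized halving uses a number of queries within a factor logarithmic in the class size of the optimum [Hegedüs, 1995]. That method is fully adaptive and does not identify the optimum in graphical terms. To our knowledge, Thm. 1 is the first such identification for BK with hidden variables.

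We borrow three further ideas:

- comparing neighborhoods in the marginal dependence graph [Textor et al., 2015];
- connecting a dominating set with few extra nodes [Duchet and Meyniel, 1982];
- finite-state dynamic programming on graphs of bounded treewidth [Courcelle, 1990].

## 5 Examples

**Example 5.1 (During versus after discovery).** Let $H$ consist of a path $x,a_1,\dots,a_m$ and a node $y$ adjacent to every $a_i$. Let $\mathcal B$ consist of the corresponding gaps.

Every pair has $t\le2$. If one of the two connected sets contains $y$, the other is a subpath with at most two further neighbors. Otherwise both are subpaths, and their common neighbors are $y$ and at most one path node. Hence FCI-BK runs in polynomial time.

Now consider an algorithm that uses $\mathcal B$ only after learning the PAG. It needs $2^{n-2}$ tests, even if it knows $H$ up to the order of the $a_i$. Indeed, any $P\subseteq\{a_1,\dots,a_m\}$ is a prefix in some order. For that order, $X=P\cup\{x\}$ and $Y=\{y\}$ define a split of $V$, and $Z$ fits it only if $Z\setminus\{x,y\}=P$. By Lem. A.3, an algorithm that keeps receiving the answer "dependent" must try every $P$.

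**Example 5.2 (Orientations can remove the exponential cost).** Take $m$ variables about whose mutual relations nothing is known. Give each such variable $v$ a known direct cause $w_v$, which has gaps to all other nodes.

By (S3), no $w_v$ lies in $Q$. If $v\in Q$, then $w_v$ is an isolated node of $H[X\cup Y]$, so $w_v\in\{x,y\}$. There are thus at most four choices of $Q$, and $\tau(\mathcal B)\le4$. If the orientations are weakened to adjacencies, Thm. 2 gives $\tau(\mathcal B)\ge2^{m-2}$ for $m\ge3$.

**Example 5.3 (Knowing all direct causes may not suffice).** Let $\mathcal B$ contain
$$x_1\to\dots\to x_m\to x,\qquad y_1\to\dots\to y_m\to y,\qquad x_j\to d_j\leftarrow y_j\quad(1\le j\le m),$$
and gaps for all other pairs. Then $H$ has maximum degree three and all its edges are oriented.

Take the two paths as the sides, add any subset of the $d_j$ to $X$, and put the other $d_j$ in $Q$. This gives $2^m$ splits, and no set fits two of them. Hence $2^{(n-2)/3}$ tests are necessary.

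The lower bound in Thm. 1 uses selection variables. Sparse knowledge can also be insufficient without them, as we prove in App. A.5.

**Proposition 4.** *For every $n=3m+2$ with $m\ge1$, there is a family of models without selection variables on which learning the PAG takes at least $2^m-1$ tests. The models share a causal order and have the same linked pairs, which form a graph of maximum degree at most five.*

So the polynomial bound of FCI+ does not carry over from sparse MAGs to sparse direct relations.

## 6 Conclusions

We determined the worst-case number of CI tests needed under latent confounding and selection bias, for arbitrary knowledge of gaps, adjacencies and orientations. The answer is a covering number of the knowledge graph, up to an additive quadratic term for one pair and a quadratic factor for the PAG. Two rounds of tests suffice. When the parameter $t$ is bounded, both discovery and complete propagation of the knowledge take polynomial time. App. B lists the remaining limitations.

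## A Proofs

### A.1 Walks in the link graph

Every node counts as its own ancestor. For $W\subseteq V$, let $\mathrm{An}^+(W)$ be the set of observed ancestors of $W\cup S$. A subset of $V$ is *ancestral* if it contains all observed ancestors of its members.

An inner occurrence of a node on a walk is a *collider* if both incident links have heads there. A walk is *$Z$-open* if its inner occurrences of nodes in $Z$ are exactly its colliders. The following facts are standard.

**Lemma A.1.** *Consider a test $(a,b\mid Z)$ and let $A=\mathrm{An}^+(Z\cup\{a,b\})$.*

*(a) The pair is dependent iff a $Z$-open walk in the link graph joins it. Every such walk lies in $A$.*

*(b) The pair is dependent if some walk joins it with all colliders in $A$ and all inner non-colliders outside $Z$.*

*Proof.* (a) By the walk criterion for d-separation [Koster, 2002], dependence is equivalent to the existence of a $(Z\cup S)$-open walk in $D$. Every node of such a walk is an ancestor of a collider or of an end. Cutting the walk at its observed nodes gives a $Z$-open sequence of links, and conversely.

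A link from $u$ to itself that has a head can be deleted from the sequence. If $u\in Z$, both neighboring links have heads at $u$, so a collider remains. If $u\notin Z$, the occurrence at that head is an end or a non-collider, and so is the merged occurrence.

(b) Expand the walk to a walk in $D$. A collider that is not an ancestor of $Z\cup S$ has a directed path to $a$ or $b$ that avoids $Z\cup S$. Substituting this path for the corresponding part of the walk reduces the number of such colliders. Once none remain, repair each collider outside $Z\cup S$ by walking down a shortest directed path to $Z\cup S$ and back. ∎

### A.2 Proof for Thm. 1

We first show that every separation gives a split.

**Lemma A.2.** *Let $D$ satisfy $\mathcal B$, and let $x,y$ be dependent given $\emptyset$. Then $U=U_{xy}$ is a domain. If $x,y$ are separable, then $U$ has a split such that every fitting $Z\subseteq U\setminus\{x,y\}$ separates them.*

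*Proof.* Put $C=N[x]\cup N[y]$ and $A_0=C\cap\mathrm{An}^+(\{x,y\})$. Clearly $x,y\in U\subseteq C$.

*Step 1: $U$ and $A_0$ are ancestral, and $A_0\subseteq U$.* If $u$ is an ancestor of $v$, then $N[u]\subseteq N[v]$, because an $\emptyset$-open walk to $u$ can be extended along a directed path to $v$. So $U$ is ancestral, and contains all observed ancestors of $x$ and $y$.

Any other $v\in A_0$ is an ancestor of $S$ and is dependent on, say, $x$. For $w\in N[v]\setminus\{v,x\}$, concatenate $\emptyset$-open walks from $w$ to $v$ and from $v$ to $x$. The only possible collider is $v$, so $w\in N[x]$ by Lem. A.1(b). Hence $v\in U$. It follows that $A_0=U\cap \mathrm{An}^+(\{x,y\})$, which is ancestral.

Call $A$ *intermediate* if it is ancestral and $A_0\subseteq A\subseteq U$.

*Step 2: every intermediate $A$ is connected.* Each $v\in A\setminus\{x,y\}$ has an $\emptyset$-open walk to $x$ or $y$, and $y$ has one to $x$. All nodes of such a walk lie in $C$, since its final segments are open. By Lem. A.1(a), each node is an ancestor of the starting node or lies in $\mathrm{An}^+(\{x,y\})$. So the walk lies in $A$. Taking $A=U$ shows that $U$ is a domain.

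*Step 3: if $A$ is intermediate and $Z\subseteq A\setminus\{x,y\}$, every $Z$-open walk from $x$ to $y$ stays in $A$.* Otherwise, let $v$ be its first node outside $A$. By Lem. A.1(a), $v$ is an ancestor of $S$. It is linked to the preceding node, which lies in $U$, so $v\in C$. Then $v\in A_0$, a contradiction.

*Step 4: live links.* Call a link *live* if each of its ends is a head or lies at $x$ or $y$. For intermediate $A$, we claim that
$$A\setminus\{x,y\}\text{ separates }x,y\iff\text{no path of live links in }A\text{ joins }x\text{ and }y.\tag{1}$$
A live path in $A$ is open. Conversely, an open walk stays in $A$ by Step 3. It has a subwalk between $x$ and $y$ with no inner occurrence of either. All inner nodes of this subwalk are colliders, so all its links are live.

*Step 5: the split.* Suppose that $x,y$ are separable. By Lem. A.1(b), a live path in $A_0$ would make them dependent given every set. So $A_0\setminus\{x,y\}$ separates them. Choose an inclusion-maximal intermediate $A$ with this property, and let $Q=U\setminus A$.

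Let $X_0$ and $Y_0$ be the components of $x$ and $y$ in the graph of live links on $A$. They are distinct by (1). By Step 2, each component of $H[A\setminus(X_0\cup Y_0)]$ is adjacent to $X_0$ or $Y_0$. Add it to one to which it is adjacent. This partitions $A$ into connected sets $X$ and $Y$, giving (S1).

No live link joins $X$ to $Y$. Distinct added components are non-adjacent, so such a link would have an end in $X_0$ or $Y_0$. Its other end would then lie in the same live component.

A known arc from $x$ into $Y$ or from $y$ into $X$ would be such a live link, as would any link between $x$ and $y$. Since $A$ is ancestral, we obtain (S2) and $x-y\notin\mathcal B$.

For (S3), order $Q$ topologically according to $D$, and let $q\in Q$. If $q$ has a direct cause in $Q$, it has an earlier neighbor. Otherwise all its direct causes lie in $A$, so $A\cup\{q\}$ is intermediate. By maximality and (1), this set contains a live path from $x$ to $y$, which must pass through $q$. The neighbors of $q$ on this path lie in $X_0$ and $Y_0$.

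Finally, let $Z\subseteq U\setminus\{x,y\}$ fit the split. A $Z$-open walk from $x$ to $y$ stays in $A$, so it uses a link between $X$ and $Y$. This link is not live, and so has a tail at some $u\notin\{x,y\}$. Then $u\in P\subseteq Z$ is an inner non-collider, a contradiction. ∎

For the converse, we realize every split by a model that differs from one fixed model only on fitting sets.

**Lemma A.3.** *For every domain $U$ there are models $D_0$ and $D_\sigma$, one for each split $\sigma$ of $U$, that satisfy $\mathcal B$ and have the following properties.*

*(a) The pair $x,y$ is inseparable in $D_0$ and separable in $D_\sigma$.*

*(b) If $Z$ does not fit $\sigma$, then $D_0$ and $D_\sigma$ agree on every test $(a,b\mid Z)$.*

*If $U=V$, then $D_0$ answers every test with "dependent".*

*Proof.* Let $O=V\setminus U$. All the models contain the known arcs, and an arc $u\to o$ for each edge of $H$ with $u\in U$ and $o\in O$. Every hidden node introduced below is new. To *confound* an edge means to give its endpoints a common latent parent.

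To obtain $D_0$, confound every edge of $H$ and give every node of $U$ a selection child.

To obtain $D_\sigma$ for $\sigma=(X,Y,Q)$:

1. Confound every edge of $H$ that does not join $X$ to $Y$.
2. Give every node of $X\cup Y$ a selection child.
3. For every edge of $H[Q]$, add an arc pointing forward in the order from (S3).
4. For every edge $uv$ between $X$ and $Y$, and each of its endpoints $u\notin\{x,y\}$, add $u\to s\leftarrow \ell\to v$ with $s\in S$ and $\ell\in L$. This gives a link with a tail at $u$ and a head at $v$.

No arc goes from $O$ to $U$, and in $D_\sigma$ no arc goes from $Q$ to $X\cup Y$. The known arcs are acyclic and the arcs within $Q$ point forward. Hence the graphs are acyclic. Links occur only on edges of $H$, and every edge has a link, except for $xy$ in $D_\sigma$. So the models satisfy $\mathcal B$.

By Lem. A.1, a test $(a,b\mid Z)$ is dependent in $D_0$ iff $a,b$ are joined by a path in $H[A]$, where $A=\mathrm{An}^+_{D_0}(Z\cup\{a,b\})$. Since $A$ contains the connected set $U$, all pairs in $U$ are inseparable in $D_0$.

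(a) In $D_\sigma$ we have $\mathrm{An}^+(P\cup\{x,y\})=X\cup Y$. By step 4 and (S2), every link between $X$ and $Y$ has a tail at a node of $P$. So $P$ separates $x$ and $y$.

(b) Let $A'=\mathrm{An}^+_{D_\sigma}(Z\cup\{a,b\})$. Directed paths starting in $O$ stay in $O$ and use only known arcs. Hence $A'\cap O=A\cap O$ and $A'\subseteq A$. Dependence in $D_\sigma$ gives a path in $H[A']$, and therefore dependence in $D_0$.

For the other direction, call a link of $D_\sigma$ *usable* if it has no tail at a node of $Z$. We claim that $U\cap A'$ is connected by usable links. It contains $X$ and $Y$, each of which is connected by confounded edges. There are two cases.

- If $A'\cap Q\ne\emptyset$, start from any node of this set and repeatedly move to an earlier neighbor in $Q$. These neighbors are parents, so the path stays in $A'$. By (S3) it reaches a node adjacent to both $X$ and $Y$. All edges involved are confounded.
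- If $A'\cap Q=\emptyset$, then $Z\cap Q=\emptyset$. Since $Z$ does not fit $\sigma$, there is $u\in P\setminus Z$. Step 4 gives a usable link between $X$ and $Y$ with its tail at $u$.

Now suppose that a path in $H[A]$ joins $a$ and $b$. If it avoids $U$, it lies in $A'$ and its edges are confounded. Otherwise let $a'$ and $b'$ be its first and last nodes in $U$. Each is an end of the path or a parent of a node in $A'\cap O$, so both lie in $A'$. The outer segments of the path are confounded, and the claim lets us replace the segment from $a'$ to $b'$.

In both cases, usable links within $A'$ join $a$ and $b$. Lem. A.1(b) gives dependence in $D_\sigma$. ∎

*Proof of Thm. 1.* By Lem. A.2, FCI-BK records a separating set for exactly the separable pairs. It therefore returns the true PAG. Counting its tests gives the upper bounds.

Fix a domain $U$, and run a correct deterministic algorithm for $x,y$ on $D_0$. By Lem. A.3, it must use a fitting conditioning set for every split $\sigma$. Otherwise it would give the same output on $D_\sigma$. Intersecting its conditioning sets with $U\setminus\{x,y\}$ gives a cover, so it performs at least $\tau_U(x,y)$ tests. The PAG determines separability, so the bound also applies to $\mathrm{opt}(\mathcal B)$.

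Next, consider a randomized algorithm that uses at most $q$ tests, and run it with the same random bits on $D_0$ and $D_\sigma$. The outputs differ with probability at least $1/3$. So the run on $D_0$ uses a set fitting $\sigma$ with probability at least $1/3$. The probability that $3n$ independent runs all miss $\sigma$ is at most $(8/27)^n<3^{-n}$. There are at most $3^n$ splits, so some $3n$ runs together give a cover. Thus $\tau_U(x,y)\le 3nq$. ∎

For the promise version in Sec. 3.2, suppose that an algorithm finds a separating set within $q$ tests, and answer its first $q$ tests as $D_0$ does. It returns the same set on all $D_\sigma$ whose split has not been fitted. By Lem. A.3(b), that set fits all of these splits. Hence $\tau_U(x,y)\le q+1$.

### A.3 Proof for Thm. 2

**Lemma A.4.** *Let $X\ni x$, $Y\ni y$ and $C_1,\dots,C_k$ be pairwise disjoint connected sets, with each $C_i$ adjacent to both $X$ and $Y$. Then $k\le t(x,y)$.*

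*Proof.* In each $C_i$, take a path from a neighbor of $X$ to a neighbor of $Y$. Add all its nodes except the last to $X$. The last nodes are $k$ common neighbors. ∎

**Lemma A.5.** *Let $t(x,y)\le t$, and let $(X,Y,Q)$ be a split of $U$. Then $H[Q]$ has at most $t$ components. Moreover, there is $W\subseteq (X\cup Y)\setminus\{x,y\}$ with $|W|\le6t$ such that no component of $H[U\setminus(W\cup\{x,y\})]$ meets both $P$ and $Q$.*

*Proof.* Let $H[Q]$ have $c$ components. The earliest node of each is adjacent to both $X$ and $Y$, so $c\le t$.

Suppose that $H[X\setminus\{x\}]$ contains $k$ disjoint paths, each from a node of $P$ to a node adjacent to $Q$. A path may consist of one node. We show that $k\le3t$.

Since $X$ is connected, we can grow $\{x\}$ and the $k$ paths into a partition of $X$ into connected cells $C_0\ni x,C_1,\dots,C_k$. In $H[X\cup Q]$, contract every cell and every component of $H[Q]$. The resulting graph is connected. It is dominated by the $c+1$ nodes that represent $C_0$ and the components of $H[Q]$.

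If a dominating set of a connected graph is disconnected, two of its components are at distance at most three. Adding at most two nodes merges them. So we can make our dominating set connected by adding at most $2c$ cells. Let $X^*$ be the corresponding subset of $X\cup Q$.

The set $X^*$ is connected and contains $x$ and $Q$. At least $k-2c$ cells lie outside it. Each is adjacent to $Q\subseteq X^*$, and is adjacent to $Y$ through its node of $P$. Lem. A.4 gives $k-2c\le t$, so $k\le3t$.

By Menger's theorem, some $W_X\subseteq X\setminus\{x\}$ of size at most $3t$ meets all paths of this kind. Define $W_Y$ symmetrically, and let $W=W_X\cup W_Y$.

Suppose that a path from $P$ to $Q$ in $H[U]$ avoids $W\cup\{x,y\}$. Take a shortest one, starting in $X$, say. Only its first node is in $P$, so it uses no edge between $X$ and $Y$. Only its last node is in $Q$. Deleting that node leaves a path that $W_X$ must meet, a contradiction. ∎

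*Proof of Thm. 2.* (1) Take any $R,W\subseteq U\setminus\{x,y\}$ with $|R|\le t$ and $|W|\le6t$. Let $Z(R,W)$ be obtained from $U\setminus\{x,y\}$ by removing the components of $H[U\setminus(W\cup\{x,y\})]$ that meet $R$.

Given a split, take $W$ from Lem. A.5 and let $R$ contain one node from each component of $H[Q]$. This removes all of $Q$ and none of $P$, so $Z(R,W)$ fits. Each pair $(R,W)$ is specified by seven sets of size at most $t$. The number of choices is at most
$$\Big(\sum_{i\le t}\binom ni\Big)^7\le(en/t)^{7t},$$
where, as we may, we take $t\le n$.

(2) Let $X,Y$ witness $t(x,y)\ge t$, and let $J$ be a set of $t$ common neighbors. Then $U=X\cup Y\cup J$ is a domain. For each $I\subseteq J$, the partition $(X\cup I,\,Y,\,J\setminus I)$ is a split. A fitting set satisfies $Z\cap J=I$, so a cover has at least $2^t$ members.

(3) Let $H$ consist of $t$ disjoint paths with $m$ nodes each, a node $x$ adjacent to the first node of each path, and a node $y$ adjacent to all path nodes. A connected set containing $x$ and avoiding $y$ consists of $x$ and a prefix of each path. Hence $t(x,y)=t$.

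Each of the $(m+1)^t$ such sets $X$ gives a split of $V$ with $Y=\{y\}$, by ordering $Q$ along the paths. The only fitting subset of $V\setminus\{x,y\}$ is $X\setminus\{x\}$. ∎

### A.4 Proof for Thm. 3

**Normal form.** Let $E$ consist of the edges of $H$ and one loop at each node. A *pattern* on $F\subseteq E$ chooses, for each edge $ab\in F$, a subset of the gadgets
$$a\to b,\quad b\to a,\quad a\leftarrow \ell\to b,\quad a\to s\leftarrow b,\quad a\to s\leftarrow\ell\to b,\quad b\to s\leftarrow\ell\to a.$$
For each loop in $F$, it chooses whether the node receives a selection child. Every hidden node belongs to just one gadget. We require a pattern to be acyclic and to satisfy the adjacencies and orientations of $\mathcal B$ on $F$. A pattern on $E$ is then a model that satisfies $\mathcal B$.

Conversely, every model satisfying $\mathcal B$ has a pattern on $E$ with the same link graph and the same direct causes. Use arcs for links that are directed paths, the other gadgets for the remaining links, and selection children for loops.

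This creates no new loops. A link that has a tail at $a$ and is not a directed path from $a$ already gives a loop at $a$, by walking to its first collider and back. Ancestry among observed nodes is the transitive closure of direct causation, so it is also preserved. We may therefore search over patterns only. Let $g^*$ be a pattern for the true model.

**Decomposition.** By Lem. A.4, $H$ has no $K_{2,t+1}$ minor. Since $K_{2,t+1}$ is planar, the treewidth $w$ of $H$ is bounded by a function of $t$ [Robertson and Seymour, 1986].

From a tree decomposition [Bodlaender, 1996] we obtain a branch decomposition [Robertson and Seymour, 1991]. This is a rooted binary tree with leaf set $E$ and the following property. If $F$ is the set of leaves below a tree node, then the set $\partial F$ of variables incident with both $F$ and $E\setminus F$ has size at most $w+1$.

**Colorings.** Let $\mathcal T$ be the list of $n^{O(t)}$ tests performed by FCI-BK. A pattern on $E$ that gives the true answers on $\mathcal T$ produces the same run, and so is compatible by Thm. 1.

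A *coloring* labels each variable as source, target, conditioned or free. Its answer is "dependent" if some source and some target are dependent given the conditioned nodes. Tests are special colorings. The true answer to any coloring can be computed in polynomial time from a MAG in the learned class, which can be obtained from the PAG [Zhang, 2008, Thm. 2].

Fix a tree node with leaf set $F$. For $T,T'\in\mathcal T$ that agree on $\partial F$, let $T\oplus T'$ use $T$ on the variables incident with $F$ and $T'$ elsewhere.

**Types.** Describe an end of a walk by its color, its mark and, if it lies in $\partial F$, its name. For a pattern $g$ on $F$, let $\mathrm{type}(g,T)$ consist of:

- the restriction of $T$ to $\partial F$;
- the set of pairs of end descriptions of all walks in the link graph of $g$ that have at least one link and are open under $T$.

The number of types is bounded in terms of $w$. Types have the following replacement property.

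(∗) *Suppose that $\mathrm{type}(g_1,T_1)=\mathrm{type}(g_2,T_2)$. For every pattern $g'$ on $E\setminus F$ and every $T'$ agreeing with $T_1$ on $\partial F$, there is an open source–target walk in $g_1\cup g'$ under $T_1\oplus T'$ iff there is one in $g_2\cup g'$ under $T_2\oplus T'$.*

To see this, replace each maximal segment of the walk in $g_1$ by a segment in $g_2$ with the same end descriptions. Segments meet the rest of the walk only in $\partial F$, where names, colors and marks are unchanged. So the new walk is open.

**Signatures.** Let $\mathrm{row}(T)$ consist of the restriction of $T$ to $\partial F$ and the true answers to $T\oplus T'$, for all $T'\in\mathcal T$ agreeing with it there. By (∗), $\mathrm{row}(T)$ is determined by $\mathrm{type}(g^*|_F,T)$. So the number of distinct rows is bounded in terms of $w$. We can compute the rows without knowing $g^*$.

The *signature* of a pattern $g$ on $F$ consists of:

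- the set $\{(\mathrm{row}(T),\mathrm{type}(g,T)):T\in\mathcal T\}$;
- the ancestor relation of $g$ on $\partial F\cup\{u,v\}$;
- whether $g$ contains $u\to v$.

The number of signatures is bounded in terms of $w$, and each can be computed in time $f(t)n^{O(t)}$.

**Exchange.** Let $g_1,g_2$ have the same signature, and let $g_1\cup g'$ be compatible. We claim that $g_2\cup g'$ is compatible and agrees with $g_1\cup g'$ on both statements about $u,v$.

Directed segments with ends in $\partial F\cup\{u,v\}$ can be exchanged between $g_1$ and $g_2$. Hence $g_2\cup g'$ is acyclic, and the two models agree on whether $u$ is an ancestor of $v$. They agree on the arc $u\to v$ by definition.

For $T\in\mathcal T$, equality of signatures gives $T_1\in\mathcal T$ with $\mathrm{row}(T_1)=\mathrm{row}(T)$ and $\mathrm{type}(g_1,T_1)=\mathrm{type}(g_2,T)$. By (∗), the answer of $g_2\cup g'$ to $T=T\oplus T$ equals the answer of $g_1\cup g'$ to $T_1\oplus T$. By compatibility, this is the true answer to $T_1\oplus T$. By equality of rows, it is the true answer to $T$. This proves the claim.

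**Dynamic program.** At each leaf, list all patterns. At each inner tree node, form all acyclic unions of the patterns kept at its children, and keep one for each signature.

By induction and the exchange claim, any compatible pattern can be modified within $F$ so that its restriction to $F$ is kept. The modification preserves compatibility and the truth of both statements.

At the root, check each kept pattern against $\mathcal T$. A truth value of either statement occurs in a compatible model iff it occurs in a pattern that passes this check. The total time is $f(t)n^{O(t)}$. ∎

### A.5 Proof for Prop. 4

Write $a\leftrightarrow b$ for a latent common parent. The observed variables are $x$, $w_1,\dots,w_m$ and $v_1,\dots,v_{2m+1}$, and we put $y=v_{2m+1}$. For $I\subseteq\{1,\dots,m\}$, the model $D_I$ contains
$$v_i\to v_{i+1},\qquad v_i\leftrightarrow v_{i+2},\qquad x\leftrightarrow v_{2m},\qquad w_j\leftrightarrow v_{2j}$$
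for all valid indices. It also contains $w_j\to v_{2j-1}$ if $j\in I$, and $w_j\leftrightarrow v_{2j-1}$ otherwise.

The linked pairs do not depend on $I$, and each node is in at most five of them. The order in which we listed the variables is causal for every $I$.

*Tests on other pairs do not depend on $I$.* Consider $(a,b\mid Z)$ with $\{a,b\}\ne\{x,y\}$. Let $h$ be the largest index with $v_h\in Z\cup\{a,b\}$, or zero if there is none. The nodes $v_i$ in $A=\mathrm{An}^+(Z\cup\{a,b\})$ are exactly $v_1,\dots,v_h$.

Give $v_i$ level $i$, give $w_j$ level $2j-1$, and give $x$ level $2m$. Let $k$ be the larger of the levels of $a$ and $b$.

- If $k>h$, one of $a,b$ has no link to another node of $A$. The pair is separated.
- If $k\le h$, the set $R=\{v_k,v_{k-2},\dots\}\subseteq A$ is connected by bidirected links. Each of $a,b$ lies in $R$ or has a link with a head in $R$. For $x$ this holds because the other node is not $y$, so $k=2m$. The pair is dependent by Lem. A.1(b).

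*Separating $x$ and $y$ requires knowing $I$.* Every $v_i$ is an ancestor of $y$. For each $j$, consider the walk from $x$ along the even nodes to $v_{2j}$, through $w_j$ to $v_{2j-1}$, and along the odd nodes to $y$. All its inner nodes $v_i$ are colliders, and $w_j$ is a collider iff $j\notin I$. By Lem. A.1(b), a separating set $Z$ must satisfy $\{j:w_j\in Z\}=I$.

The set $Z=\{v_1,\dots,v_{2m}\}\cup\{w_j:j\in I\}$ does separate $x$ and $y$. An open walk would stay in $Z\cup\{x,y\}$. Within this set, every link between an odd node $v_i$ and a node that is not an odd $v_i$ has a tail in $Z$.

The $2^m$ models therefore have distinct PAGs. Answer every test on $x,y$ with "dependent", and every other test with the answer common to all models. Each test excludes at most one $I$, so at least $2^m-1$ tests are needed. ∎

## B Limitations and Extensions

All results assume oracle tests and correct BK, and optimality is in the worst case over the models that satisfy $\mathcal B$. The conditioning sets can be large. Ex. 5.1 shows that this is unavoidable, but it matters in finite samples.

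Thm. 1 counts tests. We do not know how to compute a minimum cover in time polynomial in its size, and the explicit covers of Thm. 2 need not be minimum. The best constant in their exponent lies between 1 and 7.

If selection bias is known to be absent, the upper bounds on the number of tests still hold, but $\tau$ need not be a lower bound. Determining the optimum for every $\mathcal B$ in that case remains open.
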